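# Boundary layers and exact convergence orders of Runge-Kutta methods with spline controls

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the accuracy of the discrete optimal control when the state is integrated by a Runge-Kutta method of order $\nu$ and the control is a spline of order $\kappa\ge2$ with simple knots on the same uniform grid. We assume a smooth, unconstrained, coercive problem, nodes in $[0,1]$, and a stability condition that holds for all methods of order at least three with nonnegative weights. We show that, up to $O(h^\nu)$, the error of the gradient computed by Automatic Differentiation (AD) is a pure boundary term. The control error therefore has two exponentially decaying layers of height $O(h^r)$, where $r$ depends on the method and on $\kappa$. Away from the endpoints its order is $\min\{\nu,\kappa,2r+1\}$. Both exponents are sharp for every stable combination of method and spline. For $\kappa=\nu$, full interior order requires no additional order condition when $\nu=3$, and exactly one when $\nu=4$ or $5$.

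**Keywords** Optimal control · Automatic differentiation · Runge-Kutta methods · Splines · Order reduction

## 1 Introduction

A common way to solve an optimal control problem is to optimize the grid values of the control, to interpolate them at the Runge-Kutta stages, and to obtain gradients from the reverse mode of AD. Walther [15] analysed this *recursive discretization* for a fixed control. For explicit methods of order $\nu\le4$ with positive weights and spline interpolation of order $\kappa\ge\nu$, she proved that the discrete adjoint has order $\nu$. Sandu [11] treats discrete adjoints of arbitrary order. Walther obtained no order for the exact discrete gradient. She also left open whether an optimizer should use this gradient or an approximation of the continuous one, see also [7].

Discrete minimizers are well understood when every stage has its own control variable. For positive weights, Hager [9] showed that the classical order conditions must then be supplemented. There are 1, 5 and 23 additional conditions up to the orders three, four and five [1], and [12] explains the underlying symplectic structure. The resulting high order estimates concern the state, the adjoint, and a control recomputed from them. The stage controls themselves are generally less accurate, and Xie and Gang [16] determined their orders. Second order estimates under control constraints are given in [5]. Schwartz and Polak [14] proved consistency of Runge-Kutta discretizations, and the thesis [13] treats spline controls. We recall that [13] suggests the rate $7/2$, proved below, for the classical fourth order method with cubic splines, but we could not consult the text.

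An interpolating spline has only one degree of freedom per step, and its pieces are tied together by $\kappa-1$ continuity conditions. We ask: *what becomes of Hager's additional conditions when one optimizes over such splines?* The answer is that they move to the two ends of the time interval. The continuity conditions are just what is needed for the local gradient errors to telescope. The remaining boundary terms create layers of height $h^r$ in the optimal spline, and these pollute the interior at order $h^{2r+1}$.

Under the assumptions stated in the abstract, we obtain the exact worst-case orders in the maximum norm, in $L^2$, and on interior intervals, for methods and splines of any order. Some consequences are unexpected.

- On the test problem of [15], the third order scheme (c) of that paper converges uniformly with order two for linear splines, but only with order one for cubic splines.
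- For the fifth order Cash-Karp method, passing from cubic to quartic splines lowers the interior order from four to three.
- The Dormand-Prince method has a negative weight and is therefore not covered by [9]. With quartic splines it is stable and has interior order five.

Sections 2 and 3 describe the continuous and the discrete problem. Section 4 analyses the discrete gradient. Section 5 contains the convergence theorem, its sharpness, and a comparison with the continuous gradient. Section 6 evaluates the orders for standard methods, and Section 7 concludes.

## 2 The continuous problem and its derivatives

We consider the problem

$$\text{minimize } J(u)=\varphi(y(T))\quad\text{s.t.}\quad y'=f(y,u),\quad y(0)=y^0,$$

where $y(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $f,\varphi$ are smooth, that is, $C^\infty$. Integral costs and explicit time dependence are included through additional states. Let $H(y,\lambda,u)=\lambda^Tf(y,u)$, and write its partial gradients as columns. The adjoint solves $\lambda'=-H_y$, $\lambda(T)=\nabla\varphi(y(T))$, and $J'(u)v=\int_0^TH_u^Tv\,dt$. We make the following assumption.

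**(A)** The smooth control $u^*$, with state $y^*$ and adjoint $\lambda^*$, satisfies $H_u=0$ and $H_{uu}\ge\sigma_0I$ on $[0,T]$, and $J''(u^*)[v,v]\ge\sigma_0\|v\|_2^2$ for all $v$, where $\sigma_0>0$.

The equations linearized along this solution are

$$\xi'=f_y\xi+f_uv,\qquad-\zeta'=H_{yy}\xi+f_y^T\zeta+H_{yu}v.\tag{1}$$

Solve them with $\xi(0)=0$ and $\zeta(T)=\nabla^2\varphi\,\xi(T)$, and put $Kv=H_{uy}\xi+f_u^T\zeta$. Then

$$J''(u^*)[v,w]=M(v,w)+\int_0^Tw^TKv\,dt,\qquad M(v,w)=\int_0^Tw^TH_{uu}v\,dt.$$

The operator $K$ is compact on $L^2$. It is bounded from $L^1$ to $L^\infty$ and from $L^\infty$ to the Lipschitz functions.

An *extremal* is a smooth solution of $y'=f$, $\lambda'=-H_y$, $H_u=0$ with $H_{uu}>0$, without boundary conditions. The implicit function theorem eliminates $u$ locally. Hence $(y^*,\lambda^*,u^*)$ extends as an extremal slightly beyond $[0,T]$, and it lies in a smooth family of extremals parametrized by $(y(0),\lambda(0))$.

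The derivatives of this family are the *Jacobi fields* $(\xi,\zeta,\eta)$. They solve (1) with $v=\eta$ and $H_{uu}\eta+H_{uy}\xi+f_u^T\zeta=0$, and they are parametrized by $(\xi(t),\zeta(t))\in\mathbb R^{2n}$ at any one time. Let $\mathcal J_0$ and $\mathcal J_T$ be the $n$-dimensional subspaces defined by $\xi(0)=0$ and by $\zeta(T)=\nabla^2\varphi\,\xi(T)$. A field in both satisfies $H_{uu}\eta+K\eta=0$, so it vanishes by (A). Fix bases of the two subspaces. Taking the maximum over these $2n$ fields, we obtain

$$|z|+|\tilde z|\le C\max|\zeta(t)^Tz-\xi(t)^T\tilde z|\qquad(z,\tilde z\in\mathbb R^n,\ 0\le t\le T).\tag{2}$$

## 3 The discrete problem and its stability

Let $h=T/N$ and $t_i=ih$. Throughout, $h$ is sufficiently small, and $C$ denotes positive constants independent of $h$ and of grid indices. We fix an $s$-stage Runge-Kutta method $(a_{jl},b_j)$, explicit or implicit, of exact classical order $\nu\ge1$, with nodes $c_j=\sum_la_{jl}\in[0,1]$. For a continuous function $v$ we write

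$$|v|_i=\max_{[t_i,t_{i+1}]}|v|,\qquad v_{[i]}=(v(t_i+c_jh))_{j=1}^s,\qquad Q_h(v)=h\sum_{i=0}^{N-1}\sum_{j=1}^sb_jv(t_i+c_jh).$$

For $\kappa\ge2$, let $\mathcal P$ be the space of $\mathbb R^m$-valued polynomials of degree less than $\kappa$. Let $S_h\subset C^{\kappa-2}[0,T]$ consist of the functions that belong to $\mathcal P$ on each cell. For $\kappa=2$ and $\kappa=4$ these are the linear and cubic interpolants of [15], with the two end slopes of the cubic spline included among the optimization variables. We put

$$p=\min\{\nu,\kappa\}.$$

Each $v\in S_h$ has an expansion $\sum_{\alpha=1-\kappa}^{N-1}v_\alpha\psi_\alpha$ in the uniform B-splines $\psi_\alpha$ with support $[t_\alpha,t_{\alpha+\kappa}]$. Equivalence of norms on $\mathcal P$ gives, uniformly in $h$,

$$|v|_i\asymp\max_{i-\kappa<\alpha\le i}|v_\alpha|,\quad\|v\|_1\asymp h\sum_i|v|_i,\quad\|v\|_2^2\asymp h\sum_i|v|_i^2,\quad h^l|v^{(l)}|_i\le C|v|_i.\tag{3}$$

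For smooth $\chi$, a quasi-interpolant $\pi\chi\in S_h$ satisfies $\|(\chi-\pi\chi)^{(l)}\|_\infty\le Ch^{\kappa-l}$ for $l<\kappa$ [2].

One Runge-Kutta step with stage controls $U=(U_1,\dots,U_s)$ is described by

$$\mathcal H(y,\lambda,U)=\sum_jb_j\lambda^Tf(Y_j,U_j),\qquad Y_j=y+h\sum_la_{jl}f(Y_l,U_l).$$

This function is smooth also in $h$, and it equals $\sum_jb_jH(y,\lambda,U_j)$ at $h=0$. For a continuous control $u$, put $Z_i=Z_i(u)=(y_i,\lambda_{i+1},u_{[i]})$. The forward integration and the reverse mode of AD read

$$\begin{aligned}y_{i+1}&=y_i+h\mathcal H_\lambda(Z_i),&y_0&=y^0,&J_h(u)&=\varphi(y_N),\\ \lambda_i&=\lambda_{i+1}+h\mathcal H_y(Z_i),&\lambda_N&=\nabla\varphi(y_N),&J_h'(u)v&=h\sum_i\mathcal H_U(Z_i)^Tv_{[i]}.\end{aligned}\tag{4}$$

The discrete problem is to minimize $J_h$ over $S_h$.

For a linear form $\ell$ on $S_h$, let $\|\ell\|_*=\sup_{0\ne v\in S_h}|\ell(v)|/\|v\|_1$. By the discrete Gronwall lemma, the maps $u\mapsto Z_i(u)$ have uniformly bounded first and second derivatives on a fixed maximum norm ball around $u^*$. On this ball, (3) and (4) yield

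$$\begin{aligned}\|J_h'(u)-J_h'(\tilde u)\|_*&\le C\|u-\tilde u\|_\infty,\\ \|(J_h''(u)-J_h''(\tilde u))[v,\cdot\,]\|_*&\le C\|u-\tilde u\|_\infty\|v\|_\infty.\end{aligned}\tag{5}$$

We call the pair formed by the method and $\kappa$ *stable* if, for some $\sigma>0$ and all small $h$,

$$Q_h(|v|^2)\ge\sigma\|v\|_2^2\qquad(v\in S_h).\tag{S}$$

This says precisely that the discretization of the trivial problem $\min\frac12\int|u|^2dt$ is uniformly coercive. Some condition of this kind is needed. For the midpoint rule with linear splines, every multiple of the spline with values $(-1)^i$ minimizes that discrete problem.

**Proposition 3.1** (Nonnegative weights). *If $\nu\ge3$ and all $b_j\ge0$, then (S) holds for every $\kappa\ge2$.*

**Proof:** Since $\sum b_jc_j=1/2$ and $\sum b_jc_j^2=1/3$, the nodes with positive weight neither all coincide nor all lie in $\{0,1\}$. Modulo one, they therefore contain distinct values $c'\in(0,1)$ and $c''\in[0,1)$.

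Scale a block of $L\ge\kappa$ cells to $[0,L]$. Order the quadrature points $i+c'$, $0\le i<L$, and $i+c''$, $1\le i<\kappa$, as $x_1<\dots<x_{L+\kappa-1}$. They lie in $(0,L)$, and counting gives $k-\kappa<x_k<k$. The Schoenberg-Whitney theorem [2] states that spline interpolation is unique when the $k$th B-spline is nonzero at the $k$th point for every $k$. Hence the quadrature form is positive definite on the splines of the block. Now split $[0,T]$ into blocks with $\kappa\le L<2\kappa$ and add. □

## 4 The error of the reverse mode gradient

Let $u$ be smooth and let $y,\lambda$ solve $y'=f$, $\lambda'=-H_y$ on a neighbourhood of $[0,T]$. Put $Z(t,h)=(y(t),\lambda(t+h),(u(t+c_jh))_j)$. For a function $v$ on $[0,1]$, define the local gradient error

$$\rho(t,h)[v]=\sum_j\mathcal H_{U_j}(Z(t,h))^Tv(c_j)-\int_0^1H_u(t+hx)^Tv(x)\,dx.$$

We use the following fact repeatedly. If a smooth function of $h$ and further parameters is $O(h^l)$ for each value of the parameters, then it is $h^l$ times a smooth function. The estimate is thus locally uniform and may be differentiated with respect to the parameters.

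**Lemma 4.1** (Consistency). *For $z\in\mathbb R^m$ and $0\le l\le\nu$,*

$$\begin{aligned}y(t+h)-y(t)&=h\mathcal H_\lambda(Z(t,h))+O(h^{\nu+1}),\\ \lambda(t)-\lambda(t+h)&=h\mathcal H_y(Z(t,h))+O(h^{\nu+1}),\end{aligned}\tag{6}$$

$$\rho(t,h)[x^lz]=O(h^{\nu-l}).\tag{7}$$

**Proof:** Fix $t$ and take one step for the equation $y'(\tau)=f(y,u(\tau)+\varepsilon(\tau-t)^lz)$. The local error is $O(h^{\nu+1})$, which gives the first formula. Its derivatives with respect to the initial value and to $\varepsilon$ obey the same bound. Multiply them by $\lambda(t+h)^T$. The exact flow contributes $\lambda(t)^T$ and $h^{l+1}\int_0^1x^lH_u(t+hx)^Tz\,dx$, respectively. This gives the second formula and $h^{l+1}\rho[x^lz]=O(h^{\nu+1})$. □

For $\kappa=\nu$, the bound (7) guarantees only first order on $\mathcal P$. We recover the lost orders by a summation of Euler-Maclaurin type.

**Theorem 4.2** (The gradient error is a boundary term). *Let $u$ be smooth, with state $y$ and adjoint $\lambda$. Let $0\le\mu\le\nu$, and suppose that $\rho=O(h^\mu)$ on $\mathcal P$ for $t$ near $[0,T]$, which is always true for $\mu=0$. Then there are smooth functions $\Gamma_l(t,h)=O(h^{\max\{\mu,\nu-l-1\}})$ such that, with*

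$$\beta_h(v)=\sum_{l=0}^{\kappa-2}h^{l+1}\Big[\Gamma_l(t,h)^Tv^{(l)}(t)\Big]_{t=0}^{t=T},$$

*one has for all $v\in S_h$*

$$h\sum_i\rho(t_i,h)[v(t_i+h\,\cdot)]=\beta_h(v)+O(h^\nu\|v\|_1),\tag{8}$$

$$J_h'(u)v-J'(u)v=\beta_h(v)+O(h^\nu\|v\|_1).\tag{9}$$

**Proof:** Let $\mathcal L_k$ be the set of smooth families $L(t,h)$ of linear forms on $\mathcal P$ with $L[x^lz]=O(h^{\max\{k,\nu-l\}})$ for all $l<\kappa$. By (7), $\rho\in\mathcal L_\mu$. In terms of the Bernoulli polynomials $B_l$, every $v\in\mathcal P$ has the expansion

$$v=\int_0^1v\,dx+\sum_{l=0}^{\kappa-2}\frac{B_{l+1}}{(l+1)!}\big(v^{(l)}(1)-v^{(l)}(0)\big).$$

For $L\in\mathcal L_k$ with $k<\nu$, define $\gamma_l$ by $\gamma_l^Tz=L[B_{l+1}z]/(l+1)!$. Then $\gamma_l=O(h^{\max\{k,\nu-l-1\}})$ and

$$L(t,h)[v]=\sum_l\big(\gamma_l(t+h,h)^Tv^{(l)}(1)-\gamma_l(t,h)^Tv^{(l)}(0)\big)+L^+(t,h)[v],\tag{10}$$

where

$$L^+[v]=L\Big[\int_0^1v\,dx\Big]-\sum_l\big(\gamma_l(t+h,h)-\gamma_l(t,h)\big)^Tv^{(l)}(1).$$

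The first term of $L^+$ is $O(h^\nu)$. The $l$th difference is $O(h^{\max\{k+1,\nu-l\}})$, and it contributes to $L^+[x^jz]$ only if $l\le j$. Hence $L^+\in\mathcal L_{k+1}$.

Starting from $\rho$, repeat this step until the remainder lies in $\mathcal L_\nu$. Let $\Gamma_l$ be the sum of the functions $\gamma_l$ obtained. When we sum over the cells, the explicit terms in (10) telescope, because $v\in C^{\kappa-2}$. Together with (3), this proves (8). By (6) and Gronwall's lemma, $Z_i(u)-Z(t_i,h)=O(h^\nu)$, so (9) follows from (4). □

In particular, $\beta_h$ vanishes on every B-spline supported in $[0,T]$. After division by $h$, all but $2(\kappa-1)$ of the B-spline components of the AD gradient are therefore accurate to order $\nu$, whatever the signs of the weights. For $\mu<\nu$, the proof also shows

$$\Gamma_l(t,h)^Tz=\rho(t,h)[B_{l+1}z]/(l+1)!+O(h^{\mu+1}).\tag{11}$$

**Definition.** The *layer order* $r$ of the method and $\kappa$ is the largest integer $r\le p$ such that $\rho=O(h^r)$ on $\mathcal P$ along every extremal of every smooth $f$.

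Along an extremal $\rho(t,0)=0$, so $r\ge1$. By (7), also $r\ge\min\{p,\nu-\kappa+1\}$. To obtain explicit conditions, put

$$e_j=b_j(1-c_j)-\sum_lb_la_{lj},\qquad g_j=\frac{b_j(1-c_j^2)}2-\sum_lb_lc_la_{lj},\qquad d_j=b_j\Big(\sum_la_{jl}c_l-\frac{c_j^2}2\Big).$$

**Proposition 4.3** (Conditions on the coefficients). *If $p\ge2$, then $r\ge2$ holds if and only if $\sum_je_jc_j^l=0$ for $0\le l<\kappa$. If $p\ge3$ and all $e_j=0$, then $r\ge3$ holds if and only if $\sum_jg_jc_j^l=\sum_jd_jc_j^l=0$ for $0\le l<\kappa$.*

**Proof:** The chain rule gives $\mathcal H_{U_j}=f_u(Y_j,U_j)^T\Lambda_j$, where at $Z(t,h)$

$$\Lambda_j=b_j\lambda(t+h)+h\sum_la_{lj}f_y(Y_l,U_l)^T\Lambda_l.$$

Taylor expansion yields $Y_j-y(t+c_jh)=h^2(\sum_la_{jl}c_l-c_j^2/2)y''+O(h^3)$ and $\Lambda_j-b_j\lambda(t+c_jh)=he_j\lambda'+O(h^2)$. If all $e_j$ vanish, the last difference equals $h^2g_j\lambda''+O(h^3)$. Along an extremal we obtain, in the two cases,

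$$\begin{aligned}\rho[v]&=h\sum_je_j(f_u^T\lambda')^Tv(c_j)+O(h^2),\\ \rho[v]&=h^2\sum_j(g_jf_u^T\lambda''+d_jH_{uy}y'')^Tv(c_j)+O(h^3).\end{aligned}$$

This proves sufficiency. For necessity, take first the test problem of [9, 15],

$$\min\int_0^1\big(x^2+\tfrac12u^2\big)dt,\qquad x'=\tfrac12x+u,\quad x(0)=1.\tag{12}$$

Here $u^*=2(e^{3t/2}-e^{3-3t/2})/(2+e^3)$ and $H_{uy}=0$. Both $f_u^T\lambda'=-(u^*)'$ and $f_u^T\lambda''=-(u^*)''$ are nonzero at $t=0$. This gives the conditions on $e$ and $g$. For

$$\min\int_0^1\tfrac12(u-x)^2dt,\qquad x'=x,\quad x(0)=1,\tag{13}$$

the adjoint is constant and $H_{uy}y''=-e^t$. This gives the conditions on $d$. □

## 5 Convergence of the discrete optimal control

Unless stated otherwise, we now assume (A) and (S). Theorem 4.2 is applied to $u^*$ with $\mu=r$. Let $M_h(v,w)=Q_h(w^TH_{uu}v)$, with $H_{uu}$ evaluated along the optimal solution.

**Lemma 5.1** (Locality). *There are $\sigma_1>0$ and $\theta\in(0,1)$ such that $M_h(v,v)\ge\sigma_1\|v\|_2^2$ on $S_h$ and the following holds. If $v\in S_h$ and $G_l\ge0$ satisfy $|M_h(v,w)|\le h\sum_lG_l|w|_l$ for all $w\in S_h$, then*

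$$|v|_i\le C\sum_l\theta^{2|i-l|}G_l.$$

**Proof:** Let $R=H_{uu}^{1/2}$ and $\tilde v=\sum_\alpha R(\tau_\alpha)v_\alpha\psi_\alpha$, where $\tau_\alpha\in[0,T]$ lies in the support of $\psi_\alpha$. By (3), $|\tilde v-Rv|_i\le Ch|v|_i$. Hence $M_h(v,v)=Q_h(|\tilde v|^2)+O(h\|v\|_2^2)$, and (S) gives the first claim.

The matrix of $h^{-1}M_h$ in the B-spline basis is thus symmetric, has fixed bandwidth, and has its spectrum in a fixed compact subset of $(0,\infty)$. By [4], the entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants independent of its size. Testing with B-splines and using (3) gives the second claim. □

**Lemma 5.2** (Existence). *There is $\delta>0$ such that $J_h''(u)[v,v]\ge C^{-1}\|v\|_2^2$ for all $v\in S_h$ and all $u$ in $\mathcal B=\{u\in S_h:\|u-u^*\|_\infty\le\delta\}$. The set $\mathcal B$ contains exactly one stationary point $u_h$ of $J_h|_{S_h}$, and $\|u_h-u^*\|_\infty\le Ch^r$.*

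**Proof:** Let $\bar v$ be the step function with the value $\sum_jb_jv(t_i+c_jh)$ on the $i$th cell. Differentiate (4) at $u^*$ in the direction $v$. The solution $(\xi,\zeta)$ of (1) that defines $K\bar v$ satisfies the differentiated recursions up to $O(h^2(|v|_i+\|v\|_1))$ per step, and the terminal condition up to $O(h\|v\|_1)$. By Gronwall's lemma,

$$y_i'(u^*)v=\xi(t_i)+O(h\|v\|_1),\qquad\lambda_i'(u^*)v=\zeta(t_i)+O(h\|v\|_1).\tag{14}$$

Inserting this into the derivative of the gradient formula gives, for $v,w\in S_h$,

$$\Big|J_h''(u^*)[v,w]-M_h(v,w)-\int_0^T\bar w^TK\bar v\,dt\Big|\le Ch^2\sum_i(|v|_i+\|v\|_1)|w|_i.\tag{15}$$

We first prove coercivity at $u^*$. The translates of a B-spline sum to one, so $Q_h(\psi_\alpha)=h=\int\psi_\alpha\,dt$ for $0\le\alpha\le N-\kappa$. For smooth $\chi$ and $v\in S_h$, it follows that

$$\Big|Q_h(\chi^Tv)-\int_0^T\chi^Tv\,dt\Big|\le Ch\|v\|_\infty\le Ch^{1/2}\|v\|_2.$$

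Let $h\to0$ along a sequence, and let $v_h\in S_h$ with $\|v_h\|_2=1$ converge weakly to $v$. The last estimate shows that $\bar v_h\rightharpoonup v$ and $M_h(v_h,\pi\chi)\to M(v,\chi)$. Expand the inequality $M_h(v_h-\pi\chi,v_h-\pi\chi)\ge\sigma_1\|v_h-\pi\chi\|_2^2$, pass to the limit, and then let $\chi\to v$ in $L^2$. This gives

$$\liminf M_h(v_h,v_h)\ge M(v,v)+\sigma_1(1-\|v\|_2^2).$$

Since $K$ is compact, (15) and (A) imply $\liminf J_h''(u^*)[v_h,v_h]\ge\min\{\sigma_0,\sigma_1\}$. By weak compactness, $J_h''(u^*)$ is uniformly coercive on $S_h$.

By (5), the symmetric B-spline matrix of $h^{-1}(J_h''(u)-J_h''(u^*))$ has absolute row sums at most $C\delta$ for $u\in\mathcal B$. Its spectral norm obeys the same bound. Thus coercivity extends to $\mathcal B$ for small $\delta$.

Next let $\ell=J_h''(u^*)[v,\cdot\,]$ with $v\in S_h$. Coercivity gives $\|v\|_1\le C\|\ell\|_*$. Then (15) and Lemma 5.1 give $\|v\|_\infty\le C(\|\ell\|_*+h\|v\|_\infty)$, and hence $\|v\|_\infty\le C\|\ell\|_*$.

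By (5), the map $u\mapsto u-J_h''(u^*)^{-1}J_h'(u)$ therefore has Lipschitz constant at most $1/2$ on $\mathcal B$ for small $\delta$. By (9) and (5), it moves $\pi u^*$ by $O(h^r)$. So it maps $\mathcal B$ into itself, and the contraction principle completes the proof. □

The bound of Lemma 5.2 does not use the location of the gradient error. To exploit it, we pair the error with Jacobi fields, in the spirit of the conservation laws in [12]. Put

$$q=\min\{p,2r+1\},\qquad\omega_i=\theta^i+\theta^{N-i}.$$

**Theorem 5.3** (Boundary layers and interior order). *Assume (A) and (S). The local minimizer $u_h$ and its discrete state and adjoint satisfy*

$$|u_h-u^*|_i\le C(h^q+h^r\omega_i),\qquad|y_i-y^*(t_i)|+|\lambda_i-\lambda^*(t_i)|\le C(h^q+h^{r+1}\omega_i).$$

*In particular, for every compact interval $I\subset(0,T)$ of positive length,*

$$\|u_h-u^*\|_\infty\le Ch^r,\qquad\|u_h-u^*\|_2\le Ch^{\min\{p,r+1/2\}},\qquad\max_I|u_h-u^*|\le Ch^q.\tag{16}$$

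**Proof:** Write $\delta u=u_h-u^*$ and $E_i=Z_i(u_h)-Z(t_i,h)=(\delta y_i,\delta\lambda_{i+1},\delta u_{[i]})$, where $Z(t,h)$ belongs to the optimal solution. Put

$$x_i=|\delta y_i|+|\delta\lambda_i|,\qquad\epsilon_i=|\delta u|_i+x_i+x_{i+1},\qquad\vartheta_i=h^q+h^{r+1}\omega_i,\qquad X=\max_i\frac{x_i}{\vartheta_i}.$$

Lemmas 4.1 and 5.2 give $\epsilon_i\le Ch^r$, so quadratic Taylor remainders are $O(h^r\epsilon_i)$. Let $D_i$ be the Hessian of $\mathcal H$ at $Z(t_i,h)$. From (4) and (6),

$$\begin{aligned}\delta y_{i+1}-\delta y_i&=h(D_iE_i)_\lambda+O(h^{\nu+1}+h^{r+1}\epsilon_i),\\ \delta\lambda_{i+1}-\delta\lambda_i&=-h(D_iE_i)_y+O(h^{\nu+1}+h^{r+1}\epsilon_i).\end{aligned}\tag{17}$$

Stationarity and (8) give, for $v\in S_h$,

$$h\sum_i(D_iE_i)_U^Tv_{[i]}=-\beta_h(v)+O\Big(h\sum_i(h^\nu+h^r\epsilon_i)|v|_i\Big).\tag{18}$$

*Step 1: the control error in terms of $X$.* The left side of (18) equals

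$$M_h(u_h-\pi u^*,v)+O\Big(h\sum_i(h^\kappa+x_i+x_{i+1}+h\epsilon_i)|v|_i\Big).$$

Moreover, $|\beta_h(v)|\le Ch^{r+1}(|v|_0+|v|_{N-1})$. The weights $z_i=h^p+h^r\omega_i+X\vartheta_i$ satisfy $z_l\le\theta^{-|i-l|}z_i$. Lemma 5.1 therefore yields

$$\epsilon_i\le Cz_i+Ch\sum_l\theta^{2|i-l|}\epsilon_l.$$

Divide by $z_i$ and take the maximum over $i$. The last term is absorbed for small $h$, so

$$\epsilon_i\le C(h^p+h^r\omega_i+X\vartheta_i).\tag{19}$$

It remains to show that $X$ is bounded.

*Step 2: a discrete Wronskian.* Take one of the $2n$ Jacobi fields in (2), and put

$$V_i=(\xi(t_i),\zeta(t_{i+1}),\eta_{[i]}),\qquad W_i=\zeta(t_i)^T\delta y_i-\xi(t_i)^T\delta\lambda_i.$$

Differentiating (6) along the family of extremals shows that $\xi,\zeta$ satisfy (17) with $V_i$ in place of $E_i$ and with remainder $O(h^{\nu+1})$. Since $D_i$ is symmetric, we obtain

$$W_{i+1}-W_i=h(D_iV_i)_U^T\delta u_{[i]}-h(D_iE_i)_U^T\eta_{[i]}+O(h^{\nu+1}+h^{r+1}\epsilon_i).\tag{20}$$

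Along every extremal, $\mathcal H_U(Z(t,h))$ represents the form $\rho$, which is $O(h^r)$ on $\mathcal P$. Its derivative along the family is $(D_iV_i)_U$, so this is also $O(h^r)$ on $\mathcal P$. Since $\delta u=(u_h-\pi u^*)+O(h^\kappa)$, the first term on the right of (20) is $O(h^{r+1}\epsilon_i+h^{\kappa+1})$.

*Step 3: summation.* Fix $0\le k\le N$, and let the field belong to $\mathcal J_0$, so that $W_0=0$. Let $v$ consist of the terms with $\alpha\le k-\kappa$ in the B-spline expansion of $\pi\eta$. This spline is uniformly bounded, equals $\pi\eta$ on the cells $i\le k-\kappa$, and vanishes on the cells $i\ge k$. Hence

$$h\sum_{i<k}(D_iE_i)_U^T\eta_{[i]}=h\sum_i(D_iE_i)_U^Tv_{[i]}+O\Big(h^\kappa+h\sum_{|i-k|\le\kappa}\epsilon_i\Big).$$

We apply (18) to the sum on the right and estimate $\beta_h(v)$. The derivatives of $v$ up to order $\kappa-2$ vanish at $T$. If $k\ge\kappa$, they are bounded at $0$, and then $\beta_h(v)=O(h^\nu)$ because $h^{l+1}\Gamma_l=O(h^\nu)$. If $k<\kappa$, then $\beta_h(v)=O(h^{r+1})=O(h^{r+1}\omega_k)$. Summing (20) over $i<k$ now gives

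$$|W_k|\le C\Big(h^p+h^{r+1}\omega_k+h^{r+1}\sum_i\epsilon_i+h\sum_{|i-k|\le\kappa}\epsilon_i\Big).\tag{21}$$

For a field in $\mathcal J_T$, we sum over $i\ge k$ and keep the terms of $\pi\eta$ with $\alpha\ge k$. The only new contribution is $W_N$, which is $O(|\delta y_N|^2)$ by the terminal conditions. We have $|\delta y_N|\le Ch^r$, and summing (17) gives $|\delta y_N|\le C(h^\nu+h\sum_i\epsilon_i)$. The product of these two bounds is dominated by the right side of (21). Thus (21) holds for all $2n$ fields, and by (2) it also bounds $x_k$.

*Step 4: conclusion.* Since $\sum_i\omega_i\le C$ and $r\ge1$, the estimate (19) yields

$$h^{r+1}\sum_i\epsilon_i\le C\big(h^{p+r}+h^{2r+1}+X(h^{q+r}+h^{2r+2})\big)\le C(1+hX)h^q.$$

Likewise, $h\sum_{|i-k|\le\kappa}\epsilon_i\le C(1+hX)\vartheta_k$. Therefore $X\le C(1+hX)$, and $X$ is bounded for small $h$. □

None of the three exponents in (16) can be improved, for any stable pair.

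**Theorem 5.4** (Sharpness). *For every stable pair and each estimate in (16), there is a problem satisfying (A) for which the reverse inequality holds with a positive constant for all small $h$.*

**Proof:** We first show how to turn an error in the optimal value into a control error. Given a problem that satisfies (A) and $J(u^*)=0$, add a scalar control $\hat u$ and two states, and consider

$$\hat J(u,\hat u)=\Big(1+\int_0^T\hat u\,dt\Big)J(u)+\frac12\int_0^T\hat u^2dt.\tag{22}$$

The point $(u^*,0)$ is stationary, and the Hessian there is $J''(u^*)[v,v]+\|\hat v\|_2^2$. So (A) holds. The discrete cost is $(1+Q_h(\hat u))J_h(u)+\frac12Q_h(\hat u^2)$. It is stationary at $u=u_h$, $\hat u\equiv-J_h(u_h)$, and by uniqueness this is the minimizer of Lemma 5.2. The control error for (22) is therefore at least $|J_h(u_h)|$ at every time.

*The exponent $p$.* If $p=\kappa$, minimize $\frac12\int(u-t^\kappa)^2dt$. By scaling, every spline has root mean square distance at least $C^{-1}h^\kappa$ from $t^\kappa$ on every cell.

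If $p=\nu$, choose an uncontrolled equation whose principal local error is nonzero at the initial point. Its global error is $h^\nu E(T)+O(h^{\nu+1})$, where $E(0)=0$ and $E'(0)\ne0$ [10, Section II.8]. For small $T$, some component of $E(T)$ is nonzero. Take as cost that component of $y(T)$, minus its exact value, plus $\frac12\int u^2dt$. Then $u_h=0$ and $|J_h(u_h)|\ge C^{-1}h^\nu$, and we apply (22). This settles each estimate whose exponent is $p$.

*The exponents $r$ and $r+1/2$ for $r<p$.* By the definition of $r$, there is an extremal for which, after a time shift, the coefficient of $h^r$ in $\rho(0,h)$ is nonzero on $\mathcal P$. Take $y^0=y(0)$ and $\varphi(z)=\lambda(T)^T(z-y(T))$. The norm of $K$ on $L^2$ is then $O(T)$, so (A) holds for small $T$. The following argument applies to any problem satisfying (A) for which this coefficient is nonzero.

The coefficient vanishes on constants by (7). Hence (11) gives $\Gamma_l(0,h)=h^r\gamma+O(h^{r+1})$ for some $l\le\kappa-2$ and some $\gamma\ne0$. Let $v$ be the combination of the $\psi_\alpha$ with $\alpha\le0$ that equals $(t/h)^l\gamma/l!$ on the first cell. Then

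$$\|v\|_1\le Ch,\qquad\beta_h(v)=-h^{r+1}|\gamma|^2+O(h^{r+2}).$$

By (9), $\|J_h'(u^*)\|_*\ge C^{-1}h^r$, and (5) gives $\|u_h-u^*\|_\infty\ge C^{-1}h^r$. Since $\kappa\ge r+1$, the same holds for $u_h-\pi u^*$. By (3),

$$\|u_h-\pi u^*\|_2\ge C^{-1}h^{r+1/2},$$

and this bound carries over to $u_h-u^*$.

*The exponent $2r+1<p$.* For the problem just constructed, $J(u^*)=0$ and thus $J_h(\pi u^*)=O(h^p)$. The uniform convexity in Lemma 5.2 gives

$$J_h(u_h)\le J_h(\pi u^*)-C^{-1}\|u_h-\pi u^*\|_2^2\le-C^{-1}h^{2r+1}.$$

Now apply (22). □

**Corollary 5.5** (One additional condition). *Let $\kappa=\nu\ge3$ and let the pair be stable. If $\nu=3$, then $q=3$. If $\nu\ge4$ and*

$$\sum_{j,l}b_ja_{jl}c_l^{\nu-1}+\sum_jb_jc_j^\nu=\frac1\nu,\tag{23}$$

*then $q\ge\min\{\nu,5\}$. If (23) fails, then $q=3$, however large $\nu$ is.*

**Proof:** The classical order conditions give $\sum_je_jc_j^l=0$ for $l\le\nu-2$. For $l=\nu-1$ they reduce this equation to (23). Apply Proposition 4.3. □

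Finally, we consider the alternative proposed in [15], which inserts the discrete state and adjoint into the continuous gradient formula. Let $\mathcal I_h$ be linear maps from grid values $\mathbf u=(u_0,\dots,u_N)$ to continuous functions. We require that they are uniformly bounded in the maximum norm and reproduce smooth functions up to $O(h^\kappa)$. Put

$$F_i(\mathbf u)=H_u(y_i,\lambda_i,u_i),\qquad0\le i\le N,$$

where $y_i,\lambda_i$ are computed by (4) from the control $\mathcal I_h\mathbf u$.

**Theorem 5.6** (Zeros of the continuous gradient formula). *Assume (A), but not necessarily (S). For small $h$, the map $F$ has exactly one zero in a fixed maximum norm ball around $\mathbf u^*=(u^*(t_i))_i$. This zero satisfies $\|\mathcal I_h\mathbf u-u^*\|_\infty\le Ch^p$.*

**Proof:** By (6), $F(\mathbf u^*)=O(h^p)$. As for (5), $F'$ is uniformly Lipschitz in the maximum norm. The contraction argument of Lemma 5.2 applies once $F'(\mathbf u^*)^{-1}$ is known to be uniformly bounded.

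If it is not, there are $h\to0$ and vectors $\mathbf v$ with $\max_i|v_i|=1$ and $F'(\mathbf u^*)\mathbf v\to0$. The proof of (14) applies to every bounded continuous direction, with remainder $O(h)$. It gives

$$v_i=-\big(H_{uu}^{-1}K\,\overline{\mathcal I_h\mathbf v}\big)(t_i)+o(1).$$

The functions on the right are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to a continuous $v$ with $\|v\|_\infty=1$. Boundedness of $\mathcal I_h$ and density of smooth functions imply $\mathcal I_h\mathbf v\to v$ uniformly. Hence $H_{uu}v+Kv=0$, which contradicts (A). □

## 6 Illustration for standard methods

Table 1 lists the exact worst-case orders given by Theorems 5.3 and 5.4. The entries are derived below from the coefficients. They are not numerical measurements.

**Table 1** Orders of the discrete optimal control

| Method | $\nu$ | $\kappa$ | Maximum norm | $L^2$ | Interior |
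|---|---|---|---|---|---|
| Ralston, scheme (c) of [15] | 3 | 2 | 2 | 2 | 2 |
| Ralston, scheme (c) of [15] | 3 | 4 | 1 | 3/2 | 3 |
| Classical, scheme (d) of [15] | 4 | 4 | 3 | 7/2 | 4 |
| Kutta's 3/8 rule | 4 | 4 | 2 | 5/2 | 4 |
| Cash-Karp [3] | 5 | 5 | 1 | 3/2 | 3 |
| Dormand-Prince [6] | 5 | 5 | 2 | 5/2 | 5 |

Proposition 3.1 gives stability in all rows but the last. To find $r$ we use Proposition 4.3. Note that a nonzero vector supported on at most $\kappa$ stages with distinct nodes has a nonzero moment of degree less than $\kappa$.

*Ralston.* Here $c=(0,\frac12,\frac34)$ and $e=(\frac1{18},-\frac16,\frac19)$. The moments of degree $0,1,2$ are $0,0,\frac1{48}$. Thus $r=2$ for linear splines and $r=1$ for cubic splines. The proofs of Proposition 4.3 and Theorem 5.4 show that the first order error already occurs for problem (12).

*Classical method.* We have $e=0$ and $g=-d=(0,\frac1{24},-\frac1{24},0)$. Since $c_2=c_3$, this gives $r\ge3$. For problem (13), let $X_j$ be the stage values of $x$ in the first step. Then

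$$\rho(0,h)[v]=\sum_jb_j(e^{c_jh}-X_j)v(c_j)=\frac{h^3}{72}\big(v(\tfrac12)-v(1)\big)+O(h^4),$$

so $r=3$.

*The 3/8 rule.* Here $e=0$, $d_2=-\frac1{48}$, and the four nodes are distinct. Hence $r=2$.

*Cash-Karp.* The six nodes are distinct, $e_2=-\frac{25}{276}+\frac{25}{132}-\frac{25}{253}=0$, and $e_6=b_6/8\ne0$. Hence $r=1$ and $q=3$ for $\kappa=5$. For $\kappa=4$ one has $r\ge\nu-\kappa+1=2$, and thus $q=4$.

*Dormand-Prince.* The six-stage fifth order formula has $e=0$ by construction [10, Section II.5]. Further, $g_6=0$ and $g_5=-b_5/162\ne0$, so $r=2$. It remains to prove (S) for quartic splines. The nonzero weights are

$$\tfrac{35}{384},\ \tfrac{500}{1113},\ \tfrac{125}{192},\ -\tfrac{2187}{6784},\ \tfrac{11}{84}\qquad\text{at the nodes}\qquad0,\ \tfrac3{10},\ \tfrac45,\ \tfrac89,\ 1.$$

Scale a cell to $[-\frac12,\frac12]$ and write a scalar spline there in the Legendre basis,

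$$v=z_0+z_1x+z_2\big(x^2-\tfrac1{12}\big)+z_3\big(x^3-\tfrac3{20}x\big)+z_4\big(x^4-\tfrac3{14}x^2+\tfrac3{560}\big).$$

The quadrature of $v^2$ on this cell is $z_0^2+10^{-3}z^TGz$, where $z=(z_1,\dots,z_4)$ and, to three decimals,

$$G=\begin{pmatrix}83.333&0&0&-0.185\\0&5.556&-0.185&0.626\\0&-0.185&0.984&0.081\\-0.185&0.626&0.081&0.063\end{pmatrix}.$$

The pivots of $G-\operatorname{diag}(50,2,\frac12,-\frac1{10})$ exceed $33$, $3.5$, $0.47$ and $0.02$, also when rounding is taken into account. With $P=2z_2^2+\frac12z_3^2$, we obtain

$$z^TGz\ge50z_1^2+P-\tfrac1{10}z_4^2.$$

Let tildes refer to the next cell. Continuity of $v''$ and $v'''$ gives

$$z_4=\tfrac7{18}(\tilde z_2-z_2)-\tfrac56z_3-\tfrac13\tilde z_3,\qquad\tilde z_4=\tfrac7{18}(z_2-\tilde z_2)+\tfrac13z_3+\tfrac56\tilde z_3.$$

By the Cauchy-Schwarz inequality, both $z_4^2$ and $\tilde z_4^2$ are at most $2(P+\tilde P)$. Use the right neighbour for every cell but the last, and the left neighbour for the last. Summation over the cells gives $\sum z_4^2\le6\sum P$. Therefore

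$$\sum\big(P-\tfrac1{10}z_4^2\big)\ge\tfrac25\sum P\ge\sum\big(\tfrac15P+\tfrac1{30}z_4^2\big),$$

which proves (S) for $N\ge2$.

## 7 Conclusion

For spline controls on a uniform grid, the exact discrete gradient has the classical order of the Runge-Kutta method, apart from a boundary term. For smooth, unconstrained, coercive problems and stable pairs, this term determines the accuracy of the discrete optimal control. The worst-case orders are exactly $r$ in the maximum norm, $\min\{\nu,\kappa,r+1/2\}$ in $L^2$, and $\min\{\nu,\kappa,2r+1\}$ in the interior.

In this setting, the results also decide between the two gradients of [15] as far as the order of the computed control is concerned. The zero of the continuous gradient formula has uniform order at least $\min\{\nu,\kappa\}$ for every method with nodes in $[0,1]$. Its worst-case order is thus never lower than that of the discrete minimizer, and in the maximum norm it is strictly higher whenever $r<p$. On the other hand, this formula need not be the gradient of a discrete cost, which matters for line searches. Nonuniform grids and control constraints are not covered by our analysis.
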